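# Input-Set Geometry and the Size of Disturbance Bisimilar Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbance bisimulation allows the components of a continuous-time network to be abstracted separately. For precision $\varepsilon$, the known construction needs on the order of $\varepsilon^{-2n}$ states for a component of dimension $n$. We ask how many states are necessary, and find that the answer depends on the shape of the input set.

We consider smooth control-affine components with $m$ independent, bounded inputs on a compact invariant set. Let $v(\varepsilon)$ be the least volume of a cap of depth $\varepsilon$ of the convex hull of the input set. If the component is incrementally input-to-state stable with linear gain, we construct abstractions with $O(\varepsilon^{m-2n}\log(1/\varepsilon)/v(\varepsilon))$ states, which compose under the usual small-gain condition. Conversely, suppose that the disturbances are arbitrary signals of bounded size and rate, act in every input direction, and reach all directions with at most one Lie bracket. Then every disturbance bisimilar abstraction, with any sampling time, has $\Omega(\varepsilon^{m-2n}/v(\varepsilon))$ states. Under both sets of assumptions, the minimal size is $\Theta(\varepsilon^{-2n})$ for polytopic and $\Theta(\varepsilon^{-2n+(m-1)/2})$ for ellipsoidal input sets, and every exponent in between occurs.

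## I. Introduction

Abstraction-based synthesis replaces a control system by a finite one and solves a game on the latter. Its cost is governed by the number of abstract states. To reduce this number for networks, Mallik, Schmuck, Soudjani and Majumdar [1] introduced *disturbance bisimulation*. Each component treats the states of its neighbors as a disturbance and is abstracted on its own, and the relation is preserved when the components are connected.

This modularity has a price. An abstraction sees its neighbors only at sampling instants, so the construction in [1] needs a sampling time $\tau=O(\varepsilon)$ when the gains are linear. Stability then absorbs a rounding error of only $O(\varepsilon^2)$ per step, and the grid has on the order of $\varepsilon^{-2n}$ points. This is the square of the number needed to cover the state space to precision $\varepsilon$. It is natural to ask whether the relation itself forces this size.

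Disturbance bisimulation has a freedom that the grid construction does not use. Each system may answer an input by a *different* input, chosen with knowledge of both states. A large rounding error is therefore harmless if the plant can imitate it later with its own input. The difficulty is that the abstraction must also reproduce saturated inputs, and then the only room left is a thin cap of the input set. At a corner, a cap of depth $\varepsilon$ has width of order $\varepsilon$. On a sphere, it has width of order $\sqrt\varepsilon$. We show that, under the assumptions below, the volume of the smallest cap determines the minimal size up to a logarithm.

### Outline and Contributions

Sec. II fixes the system class: smooth control-affine systems with independent bounded inputs, rate-bounded disturbances and a compact invariant state set. The rest of the paper has three parts.

*Part I* (Sec. III) assumes incremental stability with linear gain. We construct abstractions with $O(\varepsilon^{m-2n}\log(1/\varepsilon)/v(\varepsilon))$ states, where $v$ is the least cap volume. For common input sets the states lie on a few explicit anisotropic grids and the logarithm disappears.

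*Part II* (Sec. IV) assumes that the disturbance acts in all input directions and satisfies a first-order bracket condition. This covers fully actuated mechanical systems with force coupling, and the dynamics of the example in [1]. We prove that every disturbance bisimilar abstraction has $\tau=O(\varepsilon)$ and $\Omega(\varepsilon^{m-2n}/v(\varepsilon))$ states. If abstract inputs are chosen without looking at the concrete state, the bound is $\Omega(\varepsilon^{-2n})$ for every input set.

*Part III* (Sec. V–VI) applies the bounds to small-gain networks and evaluates them for several input sets.

### Related Work

The closest work is [1], which builds on [2]–[4]. Compositional bisimilar abstractions were later developed for stochastic systems as well [5], [6]. These works give sufficient conditions on the quantization. We know of no earlier lower bound for disturbance bisimulation beyond the covering bound $\varepsilon^{-n}$.

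Feedback between a system and its abstraction is the idea behind the interfaces of [7], [8]. In [9], room for such feedback is obtained by trimming the input set. Multiscale grids [10], optimized aspect ratios [11] and synthesized multi-resolution relations [12] reduce the size of abstractions in other ways. Delimpaltadakis and Gleizer [13] prove rate-distortion lower bounds for autonomous discrete-time systems. None of these results relates the minimal size to the shape of the input set.

Our lower bound adapts an idea from Wang's analysis of deterministic approximate counting [14], which in turn uses the interval labels of [15]. There, states are labeled by boxes, and a maximum over the labels is averaged in space. That problem has no control input, whereas here the input can shrink the labels. Our upper bound uses Macbeath regions [16], [17], sets that meet all large convex sets [18]–[20], and a buffer in the spirit of error diffusion [21].

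## II. Preliminaries

We write $\|\cdot\|$ for the infinity norm, $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the Euclidean unit ball. The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They never depend on $\varepsilon$, $\tau$ or the abstraction. All results are for sufficiently small $\varepsilon$.

### A. Control Systems

We consider control systems $\Sigma$ of the form
$$\dot\xi=f(\xi)+B(\xi)\mu+D(\xi)\nu,\qquad \mu(t)\in U,\quad \nu(t)\in W,$$
with the following standing assumptions.

- The maps $f,B,D$ are smooth on $\mathbb R^n$, and $B(x)$ has rank $m\ge1$ everywhere.
- The sets $U\subset\mathbb R^m$ and $W\subset\mathbb R^p$ are compact, and $K:=\operatorname{conv}U$ has nonempty interior. After shifting the input, $0\in\operatorname{int}K$.
- The state set $X\subset\mathbb R^n$ is compact and forward invariant.

Let $F_t(x,\mu,\nu)$ be the state reached from $x$ at time $t$. Fix a rate bound $\chi>0$. The sampled system $\mathcal P_\tau(\Sigma)$ has states in $X$, constant inputs in $U$ and transition map $F_\tau$. Its disturbance set $\mathcal W_\tau$ consists of all $\chi$-Lipschitz curves $[0,\tau]\to W$. This models a component that knows only the range and the speed of its neighbors.

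The first assumption is used only for upper bounds.

**Assumption 1.** There are $\lambda,g,\gamma>0$ and a function $V$ on $\mathbb R^n\times\mathbb R^n$ with $V(x,x)=0$, $V(x,y)\ge\|x-y\|$ and $|V(x,y)-V(x,y')|\le\gamma\|y-y'\|$, such that
$$V\big(F_t(x,u,\nu),F_t(y,u,\nu')\big)\le e^{-\lambda t}V(x,y)+(1-e^{-\lambda t})\,g\sup\|\nu-\nu'\| \tag{1}$$
for all $t\ge0$, $u\in U$ and continuous $\nu,\nu'$ with values within distance $1$ of $W$.

This is the integrated form of a $\delta$-ISS Lyapunov function with linear comparison functions. Every linear system with a Hurwitz matrix has one.

The second assumption is used only for lower bounds.

**Assumption 2.**

1. $W$ has nonempty interior, and $B=DH$ for a smooth matrix function $H$.
2. At some interior point $x_0$ of $X$, the columns $d_i$ of $D$ and the brackets $[f,d_i]$, $[d_i,d_j]$ span $\mathbb R^n$.

When $X$ and $W$ have interior points, this holds if $D$ is invertible. It also holds for mechanical systems $\ddot z=a(z,\dot z)+J(z)^{-1}(\mu+\nu)$.

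### B. Disturbance Bisimilar Abstractions

**Definition 1.** Let $\hat S$ have a finite state set $\hat X\subset\mathbb R^n$, an input set $\hat U$, a disturbance set $\hat W\subset\mathbb R^p$ and nonempty successor sets $\hat\delta(q,\hat u,\hat w)\subseteq\hat X$. Given $R\subseteq X\times\hat X$, say that $u$ and $\hat u$ *match at* $(x,q)$ if
$$(F_\tau(x,u,\nu),q')\in R$$
for all $\nu\in\mathcal W_\tau$, all $\hat w\in\hat W$ with $\|\nu(0)-\hat w\|\le\tilde\varepsilon$, and all $q'\in\hat\delta(q,\hat u,\hat w)$. The relation $R$ is a *disturbance bisimulation* with parameters $(\varepsilon,\tilde\varepsilon)$ if for all $(x,q)\in R$:

- (a) $\|x-q\|\le\varepsilon$;
- (b) every $u\in U$ is matched at $(x,q)$ by some $\hat u\in\hat U$;
- (c) every $\hat u\in\hat U$ is matched at $(x,q)$ by some $u\in U$.

We call $\hat S$ an *$(\varepsilon,\tilde\varepsilon)$-abstraction* of $\mathcal P_\tau(\Sigma)$ if some such $R$ relates every $x\in X$ to an abstract state, and every $w\in W$ is within $\tilde\varepsilon$ of $\hat W$.

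Conditions (a)–(c) are [1, Def. 1] with a scalar $\tilde\varepsilon$, where all successors of a set-valued transition must be related. The covering condition on $\hat W$ comes from [1, Assump. 1]. We write $R(q)=\{x\mid(x,q)\in R\}$. This set has diameter at most $2\varepsilon$.

### C. Caps

The *cap* of $K$ with depth $\delta$ and unit normal $\theta$ is
$$\{u\in K\mid\theta\cdot u\ge\max_{k\in K}\theta\cdot k-\delta\}.$$
Let $v(\delta)$ be the least volume of a cap of depth $\delta$.

Shrinking towards a maximizer of $\theta\cdot u$ shows that $v(s\delta)\ge s^mv(\delta)$ for $s\le1$. Thus changing $\delta$ by a constant factor changes $v$ by at most a constant factor. It also shows that each cap of small depth $\delta$ contains a ball of radius $c\delta$. Comparing $K$ with an enclosing ball that touches it gives the upper bound in
$$c\,\delta^m\le v(\delta)\le C\,\delta^{(m+1)/2}. \tag{2}$$

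The centered *Macbeath region* of $z\in K$ is $M(z)=\{\eta\mid z\pm\eta\in K\}$. We use the following classical fact.

**Lemma 1** ([16], [17])**.** *Every $z\in\operatorname{int}K$ lies in a cap of volume at most $C_m\operatorname{vol}M(z)$, where $C_m$ depends only on $m$.*

For $u\in K$ we have $(1-\tau)u+\tau K\subseteq K$. Hence every cap containing $(1-\tau)u$ has depth at least $c\tau$, and
$$\operatorname{vol}M((1-\tau)u)\ge c\,v(\tau)\qquad\text{for all }u\in K. \tag{3}$$

## III. Small Disturbance Bisimilar Abstractions

Our abstraction rounds by perturbing its input within a Macbeath region. The symmetry of this region serves both directions of the bisimulation. The plant can reproduce the perturbation, and the abstraction can later undo it.

### A. Choosing the States

Let $Q$ be a cube containing all points within distance $2$ of $X$. Call a finite set $Z\subset Q$ *adequate* for $\tau$ if it meets every set
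$$y+\tau B(q)M((1-\tau)u)+\tau^2\mathbb B, \tag{4}$$
where $u\in K$ and $y,q$ are within distance $1$ of $X$.

**Lemma 2.** *Let $\tau$ be sufficiently small.*

1. *There is an adequate set with at most $C\tau^{m-2n}\log(1/\tau)/v(\tau)$ points.*
2. *Suppose that for each $u\in K$ the region $M((1-\tau)u)$ contains a centered $d$-dimensional Euclidean ball of radius $\rho\in[\tau,1]$. Then a union of $\binom nd$ rectangular grids, with at most $C\tau^{-2n}(\tau/\rho)^d$ points in total, is adequate.*

*Proof.* (1) The sets (4) are convex subsets of $Q$. Split $\mathbb R^n$ into the image of $B(q)$ and its orthogonal complement. By (3), each set (4) has volume at least $c\tau^mv(\tau)\tau^{2(n-m)}$. By John's theorem it contains an ellipsoid that occupies a fraction at least $\alpha:=c\tau^{2n-m}v(\tau)$ of $Q$.

Ellipsoids have finite VC dimension. The $\epsilon$-net theorem [18] therefore gives $O(\alpha^{-1}\log\alpha^{-1})$ points that meet every ellipsoid of measure at least $\alpha$ under the uniform distribution on $Q$. By (2), $\log\alpha^{-1}=O(\log\tau^{-1})$.

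(2) The set (4) contains $y+S+\tau^2\mathbb B$, where $S$ is a centered ball of radius $c\tau\rho$ in a $d$-dimensional subspace. By the Cauchy–Binet formula, an orthonormal basis of this subspace has a $d\times d$ minor of modulus at least $\binom nd^{-1/2}$. Let $I$ be its set of rows. The projection of $S$ to the coordinates in $I$ contains a centered cube of side $c'\tau\rho$.

Take the grid with spacing $c'\tau\rho$ in these coordinates and $\tau^2/\sqrt n$ in the others. Some point of $y+S$ has its $I$-coordinates on this grid. Rounding its other coordinates moves it by at most $\tau^2$. The union of these grids over all $I$ is therefore adequate. ∎

Part (2) always applies with $d=0$, and then gives the uniform grid.

### B. The Abstraction

Let $Z$ be adequate, and let $\hat X$ consist of its points within distance $\varepsilon$ of $X$. Let $\hat U$ be a finite $\tau$-dense subset of $K$. For $\hat u\in\hat U$ put $\bar u=(1-\tau)\hat u$ and
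$$\mathcal T(q,\hat u,\hat w)=q+\tau\big(f(q)+B(q)\bar u+D(q)\hat w\big)+\tau B(q)M(\bar u)+\tau^2\mathbb B.$$
The successor of $q$ under $(\hat u,\hat w)$ is one fixed point of $\hat X\cap\mathcal T(q,\hat u,\hat w)$, or $q$ itself if this set is empty. Our first main result shows that this system is an abstraction.

**Theorem 1.** *Let Assump. 1 hold and fix $\vartheta\in(0,1)$. There is $c_0>0$ such that the following holds for all small $\varepsilon$. Let $\tau\le c_0\varepsilon$ and $g\tilde\varepsilon\le(1-\vartheta)\varepsilon$, and let every point of $W$ be within $\tilde\varepsilon$ of $\hat W$. Then the system above is a deterministic $(\varepsilon,\tilde\varepsilon)$-abstraction of $\mathcal P_\tau(\Sigma)$, and $\hat X$ does not depend on $\hat W$. For $\tau=c_0\varepsilon$ one can achieve*
$$|\hat X|\le C\,\frac{\varepsilon^{m-2n}}{v(\varepsilon)}\log\frac1\varepsilon .$$

*Proof.* Put $\varepsilon'=(1-\vartheta/2)\varepsilon$. Relate $x\in X$ and $q\in Z$ if there are $k_1,k_2\in K$ with
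$$V(x,y)\le\varepsilon',\qquad y:=q+\tau B(q)k,\qquad k:=2k_1-(m+1)k_2. \tag{5}$$
Intuitively, $k_1$ stores input that the abstraction still has to apply, and $k_2$ does the same for the plant.

Related states satisfy $\|x-q\|\le\varepsilon'+C\tau\le\varepsilon$ if $c_0$ is small. This proves (a) and shows $R\subseteq X\times\hat X$. By adequacy, every $x\in X$ is within $C\tau$ of some $q\in Z$. These two are related with $k_1=k_2=0$.

Now fix a related pair, inputs $u,\hat u$, and disturbances with $\|\nu(0)-\hat w\|\le\tilde\varepsilon$. The set $Z\cap\mathcal T(q,\hat u,\hat w)$ is nonempty by adequacy. Each of its points has the form
$$q'=q+\tau\big(f(q)+B(q)(\bar u+\eta)+D(q)\hat w\big)+O(\tau^2),\qquad \bar u\pm\eta\in K.$$
Since $y$ and $q'$ are within $O(\tau)$ of $q$,
$$F_\tau(y,u,\hat w)=q'+\tau B(q')(k+u-\bar u-\eta)+O(\tau^2).$$
Suppose that there are $k_1',k_2'\in K$ with
$$k':=2k_1'-(m+1)k_2'=k+u-\bar u-\eta+O(\tau). \tag{6}$$
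Then $y':=q'+\tau B(q')k'$ equals $F_\tau(y,u,\hat w)+O(\tau^2)$, and (1) gives
$$V(F_\tau(x,u,\nu),y')\le e^{-\lambda\tau}\varepsilon'+(1-e^{-\lambda\tau})\,g(\tilde\varepsilon+\chi\tau)+C\tau^2 .$$
We have $\varepsilon'-g\tilde\varepsilon\ge\vartheta\varepsilon/2$ and $1-e^{-\lambda\tau}\ge\lambda\tau/2$. So the right-hand side is at most $\varepsilon'$ if $c_0$ is small. Every such $q'$ is then related to the concrete successor. In particular it lies in $\hat X$, so the default transition is not used.

It remains to choose the answering input, without knowing $\eta$, so that (6) can be met.

(b) Given $u$, choose $\hat u$ within $\tau$ of $k_1$. Put
$$k_1'=\tfrac12\big(u+(\bar u-\eta)\big)\in K,\qquad k_2'=k_2 .$$
The error in (6) is $2(\bar u-k_1)=O(\tau)$.

(c) Let $\hat u$ be given. By Carathéodory's theorem, $k_2$ is a convex combination of $m+1$ points of $U$. Choose as $u$ one whose weight is at least $1/(m+1)$. Put
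$$k_1'=k_1,\qquad k_2'=k_2+\frac{(\bar u+\eta)-u}{m+1}.$$
Then $k_2'$ is a convex combination of points of $K$, and (6) holds exactly.

The bound on $|\hat X|$ follows from Lemma 2(1). ∎

**Remark 1.** In [1], a controller is refined by applying the abstract input to the plant. Here one applies the input from part (c) instead. This requires no measurement of the plant after initialization, because $k_2$ is computed from the abstract run.

## IV. Lower Bounds

Throughout this section, Assump. 2 holds and $\hat S$ is an arbitrary $(\varepsilon,\tilde\varepsilon)$-abstraction with relation $R$. We let one concrete state, the *leader*, use a saturated input. The other states related to the same abstract state must follow it, and they cannot gain on it in the saturated direction.

**Lemma 3.** *Let $(x,q)\in R$, $u^*\in U$ and $w\in W$. There are a state $q'$ and inputs $u(x')\in U$, for $x'\in R(q)$, such that*
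$$F_\tau(x,u^*,\nu)\in R(q')\qquad\text{and}\qquad F_\tau(x',u(x'),\nu)\in R(q')$$
*for all $x'\in R(q)$ and all $\nu\in\mathcal W_\tau$ with $\nu(0)=w$.*

*Proof.* By (b), some $\hat u$ matches $u^*$ at $(x,q)$. By (c), some $u(x')$ matches $\hat u$ at $(x',q)$. Take $\hat w$ within $\tilde\varepsilon$ of $w$ and any $q'\in\hat\delta(q,\hat u,\hat w)$. ∎

### A. The Sampling Time

We first show that feedback cannot compensate for the disturbance between samples.

**Proposition 1.** *Under Assump. 2, $\tau\le C\varepsilon$.*

*Proof.* Fix $w\in\operatorname{int}W$ and a small constant $\tau_0$, and put $\tau'=\min\{\tau,\tau_0\}$. Starting from one state with one input, compare the constant disturbance $w$ with the ramp $w+\chi(t-\tau+\tau')_+e_i$. The end points differ by
$$\tfrac12\chi\tau'^2d_i(\bar x)+O(\tau'^3),$$
where $\bar x$ is the state at time $\tau-\tau'$. As $D$ does not vanish on $X$, we can choose $i$ with $\|d_i(\bar x)\|\ge c$. Both end points lie in one set $R(q')$, so $\tau'^2\le C\varepsilon$. For small $\varepsilon$ this means $\tau^2\le C\varepsilon$.

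Next let $u^*$ maximize the first coordinate over $U$. Start two trajectories $\xi,\xi'$ at the same point and apply Lemma 3 in each period. The follower $\xi'$ receives the constant disturbance $w$ and the input $u'$ given by the lemma. The leader $\xi$ receives $u^*$ and the disturbance $w+\kappa sH(\bar x)e_1$. Here $s$ is the time since the last sample, and $\bar x$ is now the follower's state at that sample. The constant $\kappa>0$ is small enough for this disturbance to be admissible.

At samples we have $\|\xi-\xi'\|\le2\varepsilon$. Second derivatives are bounded within each period, so $\|\xi-\xi'\|\le2\varepsilon+C\tau^2\le C\varepsilon$ at all times.

Let $\pi(x)$ be the first row of the pseudo-inverse of $B(x)$, so that $\pi DHe_1=1$. The function $\Delta=\pi(\xi')(\xi-\xi')$ satisfies
$$\dot\Delta=(u^*-u')_1+\kappa s(1+O(\tau))+O(\varepsilon)\ge\kappa s/2-C\varepsilon .$$
After $\lceil1/\tau\rceil$ periods we get $\Delta\ge\kappa\tau/4-C\varepsilon$. Since $\Delta=O(\varepsilon)$, the claim follows. ∎

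### B. Coordinates Adapted to a Cap

A follower can move sideways relative to the leader, but beyond the width of the cap it must fall behind to do so. The next lemma expresses this by linear inequalities.

**Lemma 4.** *There are $u^*\in U$, orthonormal coordinates on $\mathbb R^m$ and weights $\omega_2,\dots,\omega_m\in(0,C]$ such that $\prod_{j=2}^m\omega_j\ge c\,\varepsilon^m/v(\varepsilon)$ and*
$$z_1\le0,\qquad z_1+\omega_jz_j\le\varepsilon\quad(2\le j\le m)\qquad\text{for all }z\in K-u^* .$$

*Proof.* The case $m=1$ is immediate, so let $m\ge2$. Take a cap $\Gamma$ of depth $\varepsilon$ and volume $v(\varepsilon)$. Let $e_1$ be its normal, and let $u^*\in U$ maximize the first coordinate over $K$.

Let $P$ be the projection of $\Gamma$ to $e_1^\perp$. Choose $e_2,\dots,e_m$ along the axes of the John ellipsoid of $P$. The widths $\rho_j$ of $P$ in these directions satisfy $\prod\rho_j\le C\operatorname{vol}P$.

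The cap contains a ball of radius $c\varepsilon$. Hence $\rho_j\ge c\varepsilon$. Moreover, the length of the chords of $\Gamma$ parallel to $e_1$ is a concave function on $P$ with maximum at least $c\varepsilon$. This gives
$$v(\varepsilon)\ge c\,\varepsilon\operatorname{vol}P\ge c\,\varepsilon\prod\rho_j .$$
So the weights $\omega_j=\varepsilon/\rho_j$ obey the stated bounds.

Let $z\in K-u^*$, so that $z_1\le0$. If $|z_1|\le\varepsilon$, then $u^*+z\in\Gamma$ and $\omega_j|z_j|\le\varepsilon$. Otherwise $u^*+\varepsilon z/|z_1|\in\Gamma$ and $\omega_j|z_j|\le|z_1|$. In both cases $z_1+\omega_jz_j\le\varepsilon$. ∎

### C. The Number of States

We can now prove our second main result.

**Theorem 2.** *Under Assump. 2, for all small $\varepsilon$, all $\tau>0$ and all $\tilde\varepsilon\ge0$, every $(\varepsilon,\tilde\varepsilon)$-abstraction of $\mathcal P_\tau(\Sigma)$ satisfies*
$$|\hat X|\ge c\,\frac{\varepsilon^{m-2n}}{v(\varepsilon)} .$$
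*If the input $\hat u$ in Def. 1(b) can be chosen as a function of $u$ and $q$ alone, then $|\hat X|\ge c\,\varepsilon^{-2n}$.*

The proof assigns a rear corner to each set $R(q)$ and builds a potential that increases towards these corners. The potential can hardly decrease along trajectories, so on average it hardly changes when the disturbance moves a point. Most points must therefore be very close to a corner already.

*Proof.* Put $h=\tau\lceil\varepsilon/\tau\rceil$. By Prop. 1, $\varepsilon\le h\le C\varepsilon$. Take $u^*$, the input coordinates and the weights from Lemma 4. Set $\omega_j=1$ for $j=1$ and for $m<j\le n$.

**Step 1: A frame.** Let $f_w=f+Bu^*+Dw$, and fix a finite set $W_0\subset\operatorname{int}W$ that affinely spans $\mathbb R^p$. Since $Bu^*=DHu^*$, Assump. 2 implies that the columns of $D$ and the brackets $[f_w,f_{w'}]$, for $w,w'\in W_0$, span $\mathbb R^n$ at $x_0$.

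Let $Y_1,\dots,Y_m$ be the columns of $B$. Complete them from these fields to a basis $Y_1,\dots,Y_n$ at $x_0$. By compactness of $U$ and of the orthogonal group, its determinant can be kept away from zero independently of $\varepsilon$. Hence there are fixed concentric balls $\Omega_0\Subset\Omega_1\Subset\Omega_2\subset X$ on which
$$\Theta_y=[Y_1(y)\ \cdots\ Y_n(y)]^{-1}$$
is uniformly bounded and Lipschitz.

Write $\zeta(x,y)=\Theta_y(x-y)$. If $x,y,y'$ are within $O(\varepsilon)$ of each other, then
$$\zeta(x,y')=\zeta(x,y)-\Theta_y(y'-y)+O(\varepsilon\|y'-y\|). \tag{7}$$
Fix $\Lambda$ such that all sets $\zeta(R(q),y)$, for $y\in\Omega_2$, have diameter at most $\Lambda\varepsilon$.

**Step 2: The potential.** Define $\ell_1(\zeta)=\zeta_1$ and $\ell_j(\zeta)=\zeta_1+\omega_j\zeta_j$ for $j\ge2$. For $R(q)\ne\emptyset$ and $y\in\Omega_2$ let
$$a_j=\inf_{x'\in R(q)}\ell_j(\zeta(x',y)),\qquad b_1=a_1,\qquad b_j=a_j-a_1\quad(j\ge2).$$
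The number $b_j/\omega_j$ lies between the infimum and the supremum of $\zeta_j(\cdot,y)$ on $R(q)$. Therefore
$$|\zeta_j(x,y)-b_j/\omega_j|\le\Lambda\varepsilon\qquad\text{for all }x\in R(q). \tag{8}$$
For $(x,q)\in R$, and with $\zeta=\zeta(x,y)$, put
$$\varphi_{x,q}(y)=n\sum_j\big(\ell_j(\zeta)-a_j\big)-\sum_j|b_j|-\sum_j\big(|\zeta_j|-\Lambda\varepsilon\big)_+ ,$$
and let $\varphi=\sup_{(x,q)\in R}\varphi_{x,q}$. We use two immediate properties.

- (P1) If all vectors $\zeta(x',y)$, $x'\in R(q)$, are translated by $-z$, then the first sum is unchanged and $b_j$ becomes $b_j-\omega_jz_j$.
- (P2) If each of these vectors is perturbed by at most $e$, then $a_j$, $b_j$ and $\varphi_{x,q}$ change by $O(e)$.

In particular, $\varphi$ is continuous. The first term of $\varphi_{x,q}$ lies in $[0,C\varepsilon]$. Taking $x=y$ and using (8) shows $\varphi\ge-C\varepsilon$. Thus $|\varphi|\le C\varepsilon$.

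Call $(x,q)$ *optimal at* $y$ if $\varphi_{x,q}(y)\ge\varphi(y)-\varepsilon^2$. For such a pair the last sum is $O(\varepsilon)$. Hence all of $R(q)$ lies within $O(\varepsilon)$ of $y$.

**Step 3: The potential hardly decreases.** We claim that
$$\varphi(F_h(y,u^*,w))\ge\varphi(y)-C\varepsilon^2\qquad(y\in\Omega_1,\ w\in W). \tag{9}$$
Let $(x,q)$ be optimal at $y$, and write $y^+=F_h(y,u^*,w)$ and $x^+=F_h(x,u^*,w)$. Applying Lemma 3 for $h/\tau$ periods gives a state $q^+$ with $x^+\in R(q^+)$. It also gives, for each $x'\in R(q)$, an input signal $\mu$ with $F_h(x',\mu,w)\in R(q^+)$. Let $\bar\mu\in K$ be the time average of $\mu$. A first-order expansion of both flows yields
$$\zeta(F_h(x',\mu,w),y^+)=\zeta(x',y)+h\,(\bar\mu-u^*,0)+O(\varepsilon^2).$$
For the leader, the same expansion gives $\zeta(x^+,y^+)=\zeta(x,y)+O(\varepsilon^2)$.

Let $a_j^+,b_j^+$ be the quantities belonging to $(q^+,y^+)$. By Lemma 4, $\ell_j(\bar\mu-u^*,0)\le\varepsilon$ for every $j$. Hence $a_j^+\le a_j+C\varepsilon^2$, and
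$$\sum_j|b_j^+-b_j|\le n\sum_j|a_j^+-a_j|\le n\sum_j(a_j-a_j^+)+C\varepsilon^2 .$$
So the growth of the first term of the potential pays for the change of the second. This gives $\varphi_{x^+,q^+}(y^+)\ge\varphi_{x,q}(y)-C\varepsilon^2$ and proves (9).

**Step 4: Averaging.** A *basic map* is a map $T(y)=F_h(y,u^*,w(y))$, where $w:\Omega_2\to W$ is smooth with derivative of norm at most $1$. Such a map is $O(\varepsilon)$-close to the identity in $C^1$. Since $|\varphi|\le C\varepsilon$, a change of variables gives $\int_{\Omega_1}(\varphi\circ T-\varphi)=O(\varepsilon^2)$. Together with (9),
$$\int_{\Omega_1}|\varphi\circ T-\varphi|\le C\varepsilon^2 .$$

Let $N$ be a large integer, and take $\varepsilon$ small depending on $N$. Up to the end of Step 5, constants do not depend on $N$. If $\Psi$ is a composition of at most $4N$ basic maps and their inverses, then telescoping and changing variables give
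$$\int_{\Omega_0}|\varphi\circ\Psi-\varphi|\le CN\varepsilon^2 . \tag{10}$$

**Step 5: Most points are near a corner.** Call $j$ *active* if $\omega_j\ge N^3\varepsilon$. For active $j$ put $\sigma_j=N^2h^2/\omega_j$, so that $\sigma_j/h\le C/N$. There are compositions $\Psi_j^\pm$ as in Step 4 with
$$\Psi_j^\pm(y)=y\pm\sigma_jY_j(y)+O(N\varepsilon\sigma_j). \tag{11}$$
To see this, distinguish two cases.

- If $Y_j$ is a column of $B$ or $D$, then $Y_j=DH_j$ for a smooth $H_j$. Fix $w_0\in W_0$. Apply the basic map for $w_0\pm(\sigma_j/h)H_j$, which is admissible for large $N$, and then the inverse of the basic map for $w_0$. Now (11) follows from $\partial_wF_h=hD+O(h^2)$.
- If $Y_j=[f_w,f_{w'}]$, then $\omega_j=1$ and $\sigma_j=(Nh)^2$. Take the commutator of the two flows for time $Nh$, in either order. Its remainder is $O((Nh)^3)$.

Apply Markov's inequality to (10). For large $N$ there is a set $G\subseteq\Omega_0$, with at least half the volume of $\Omega_0$, on which
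$$|\varphi\circ\Psi_j^\pm-\varphi|<N^2\varepsilon^2/2\qquad\text{for all active }j. \tag{12}$$

Let $y\in G$ and let $(x,q)$ be optimal at $y$. We claim that $|b_j|\le\omega_j\sigma_j$ for every active $j$. Suppose that $b_j>\omega_j\sigma_j$, and move $y$ to $\Psi_j^+(y)$. By (7) and (11), all vectors $\zeta(x',y)$ are translated by $-\sigma_je_j$, up to an error $O(N\varepsilon\sigma_j)$. This error is $O(\varepsilon^2)$ because $\sigma_j\le C\varepsilon/N$.

Under the exact translation, (P1) shows that the first sum in the potential is unchanged and that $\sum_i|b_i|$ decreases by $\omega_j\sigma_j=N^2h^2$. The last sum does not increase, since (8) gives $\zeta_j-\sigma_j>-\Lambda\varepsilon$. By (P2),
$$\varphi(\Psi_j^+(y))\ge\varphi(y)+N^2h^2-C\varepsilon^2 .$$
For large $N$ this contradicts (12). The case $b_j<-\omega_j\sigma_j$ is excluded in the same way, using $\Psi_j^-$.

**Step 6: Counting.** Now fix $N$. For inactive $j$, (8) gives $|b_j|\le C\omega_j\varepsilon\le CN^3\varepsilon^2$. Hence every $y\in G$ belongs to one of the sets
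$$E_q=\{y\in\Omega_0\mid R(q)\text{ lies within }C\varepsilon\text{ of }y,\ \ |b_j(q,y)|\le C\varepsilon^2\text{ for all }j\},$$
where $R(q)\neq\emptyset$. For $y,y'\in E_q$, (7), (P1) and (P2) give
$$b_j(q,y')=b_j(q,y)-\omega_j\big(\Theta_y(y'-y)\big)_j+O(\varepsilon^2).$$
Thus $|(\Theta_y(y'-y))_j|\le C\varepsilon^2/\omega_j$. By Lemma 4, $E_q$ lies in a parallelepiped of volume at most
$$C\prod_{j=1}^n\frac{\varepsilon^2}{\omega_j}\le C\varepsilon^{2n-m}v(\varepsilon).$$
These sets cover $G$, which proves the first claim.

For the second claim, the same $\hat u$ matches $u^*$ at every point of $R(q)$. So all followers in Lemma 3 can use $u^*$, and $\bar\mu=u^*$ in Step 3. The proof then applies with all $\omega_j=1$. ∎

## V. Compositional Abstraction

The smaller abstractions need no stronger coupling condition than the grids do. Consider a finite network $\{\Sigma_i\}_{i\in I}$ with neighbor sets $\mathcal N(i)$ and $W_i=\prod_{j\in\mathcal N(i)}X_j$. Let $\chi$ bound the speed of all components.

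**Corollary 1.** *Let each $\Sigma_i$ satisfy Assump. 1 with gain $g_i$. Suppose that there are $s_i>0$ with*
$$g_is_j<s_i\qquad\text{for all }i\in I,\ j\in\mathcal N(i). \tag{13}$$
*Then for all small $\varepsilon$ there are a common sampling time and compatible abstractions of precision $s_i\varepsilon$ with*
$$|\hat X_i|\le C\,\varepsilon^{m_i-2n_i}\log(1/\varepsilon)/v_i(\varepsilon),$$
*whose composition is $(\varepsilon\max_is_i)$-approximately bisimilar to the sampled network. For each component that satisfies Assump. 2, this size is optimal up to the logarithm among abstractions in the sense of Def. 1.*

*Proof.* Put $\varepsilon_i=s_i\varepsilon$ and $\tilde\varepsilon_i=\max_{j\in\mathcal N(i)}\varepsilon_j$, with $\max\emptyset=0$. By (13), there is one $\vartheta>0$ with $g_i\tilde\varepsilon_i\le(1-\vartheta)\varepsilon_i$ for all $i$. Apply Thm. 1 with a common $\tau=c\varepsilon$.

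The state sets do not depend on the disturbance alphabets. We may therefore fix them first and then take $\hat W_i=\prod_{j\in\mathcal N(i)}\hat X_j$, which covers $W_i$ to within $\tilde\varepsilon_i$. Each relation then tolerates the mismatch $\varepsilon_j$ from each neighbor $j$. Under this condition, [1, Thm. 1] states that the product relation is a disturbance bisimulation of precision $\max_i\varepsilon_i$ between the compositions. The full network has no external disturbance, so this is an approximate bisimulation. Optimality follows from Thm. 2. ∎

For linear gains, the condition of [1, Thm. 3] reads $g_i\sum_{j\in\mathcal N(i)}s_j<s_i$, which implies (13).

## VI. Examples

For the usual input sets, the bounds match without a logarithm.

**Corollary 2.** *Let Assumps. 1 and 2 hold, fix $\vartheta\in(0,1)$, and let $g\tilde\varepsilon\le(1-\vartheta)\varepsilon$. For the sets $K$ in the table, the least number of states of an $(\varepsilon,\tilde\varepsilon)$-abstraction, over all sampling times, is $\Theta(\varepsilon^{-\beta})$.*

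| $K=\operatorname{conv}U\subset\mathbb R^m$ | $\beta$ |
|---|---|
| Polytope, in particular a box or the hull of a finite $U$ | $2n$ |
| Unit ball of the $r$-norm, $1<r\le2$ | $2n-(m-1)(1-1/r)$ |
| Ellipsoid, or unit ball of the $r$-norm with $2\le r<\infty$ | $2n-(m-1)/2$ |
| Product of $k$ Euclidean balls | $2n-(m-k)/2$ |

*For every compact $U$ as in Sec. II, the least number is $\Omega(\varepsilon^{-2n+(m-1)/2})$ and $O(\varepsilon^{-2n})$.*

*Proof.* In each case we combine Thm. 2 with Thm. 1 and Lemma 2(2). The last statement follows from (2) and the choice $d=0$.

For a polytope, a cap whose normal exposes a vertex has diameter $O(\varepsilon)$. Hence $v(\varepsilon)=O(\varepsilon^m)$.

For the $r$-norm, put $s=\min\{r,2\}$. Then $v(\varepsilon)=O(\varepsilon^{1+(m-1)/s})$. For $r\le2$ this follows from the cap with normal $e_1$, and for $r\ge2$ from (2). The $r$-norm is uniformly smooth of power type $s$, so
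$$\|u+\eta\|_r\le1+C|\eta|^s$$
whenever $\|u\|_r=1$ and $\eta$ is tangent to $K$ at $u$. Thus $\pm(1-\tau)u+\eta\in K$ for all tangent $\eta$ with $|\eta|\le c\tau^{1/s}$. By convexity, Lemma 2(2) applies with $d=m-1$ and $\rho=c\tau^{1/s}$. Ellipsoids reduce to $r=2$ by an affine change of input.

For a product of balls, take a normal with a nonzero component in each factor. Its cap lies in a product of caps of depth $O(\varepsilon)$, so $v(\varepsilon)=O(\varepsilon^{(m+k)/2})$. Macbeath regions of a product are products. Hence Lemma 2(2) applies with $d=m-k$ and $\rho=c\sqrt\tau$. ∎

**A single input.** The components in the example of [1] have $n=2$ and $m=1$. On compact invariant sets with nonempty interior they satisfy both assumptions. The order $\varepsilon^{-4}$ of their grids is therefore optimal.

**A ring of masses.** Consider point masses in $\mathbb R^3$ with
$$\ddot z_i=-z_i-2\dot z_i+u_i+\kappa(z_{i-1}+z_{i+1}).$$
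For small $\kappa>0$, large sublevel sets of a quadratic Lyapunov function are invariant, and both assumptions and (13) hold. Here $n=6$ and $m=3$, and the minimal size of a component abstraction depends on how the thrust is limited:

- $\Theta(\varepsilon^{-12})$ if each coordinate of $u_i$ is bounded separately;
- $\Theta(\varepsilon^{-11.5})$ if the horizontal magnitude and the vertical component are bounded separately;
- $\Theta(\varepsilon^{-11})$ if $|u_i|$ is bounded.

In the last case three grids suffice. Each has spacing of order $\varepsilon^{3/2}$ in two velocity coordinates and of order $\varepsilon^2$ in the remaining four coordinates.

## VII. Conclusion

Under Assumps. 1 and 2, the least size of a disturbance bisimilar abstraction is $\varepsilon^{m-2n}/v(\varepsilon)$, up to constants and at most one logarithmic factor. Uniform grids have the optimal order for polytopic input sets. For ellipsoidal input sets of dimension at least two they do not, and the saving requires that inputs be matched using the concrete state.

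We do not know whether the logarithm is needed for some convex bodies. Without Assump. 2 the construction remains valid, but we do not claim that it is optimal. The lower bound concerns the two-sided relation of Def. 1, and does not cover one-sided simulations or components that exchange more than sampled states.
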